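\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\gauss}{\mathsf{G}}
\newcommand{\GM}{\mathsf{GM}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Mixture Wasserstein Formula\\ for Gaussian Mixtures on Vector Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Wilson, Needham, Park, Kundu and Srivastava: on a trivial vector bundle, optimal transport between two Gaussian mixtures, with couplings restricted to Gaussian mixtures, has the same value as discrete optimal transport between their components. The existing proof relies on the Yakowitz--Spragins identifiability theorem and on the solution of the Gaussian transport problem. We use neither. A polynomial identity among even moments replaces the first, and matching second moments replaces the second. The theorem then follows from one chain of equalities. The polynomial argument also shows that allowing infinite mixtures as couplings does not lower the distance.
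\end{abstract}

\section{Introduction}

Data on a manifold, such as directions or shapes, are often summarized by a few base points with a covariance at each. Such a summary is a mixture of mean-zero Gaussians, each living on one fiber of the tangent bundle. There are two natural ways to compare these mixtures by optimal transport. One can transport points of the bundle, using only couplings that are themselves Gaussian mixtures. Alternatively, one can treat each component as a single atom and solve a finite linear program. The main theorem of Wilson, Needham, Park, Kundu and Srivastava \cite[Theorem 2]{WNPKS} says that the two answers agree on every trivial vector bundle. Our goal is a simpler proof of that theorem.

On $\R^d$, the linear program was studied by Chen, Georgiou and Tannenbaum \cite{CGT}, and the equality is due to Delon and Desolneux \cite[Proposition 4]{DD}, whose argument is adapted in \cite{WNPKS}. Versions for general families of components were given by Dusson, Ehrlacher and Nouaime \cite[Proposition 3.12]{DEN} and by Luo and Zhang \cite[Theorem 4.1]{LZ}. Those versions assume identifiability and work with optimal plans between components. To apply them here, one must still prove identifiability and show that the plans can be taken Gaussian.

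Like these papers, we use the idea of Delon and Desolneux of splitting a coupling into its components. The savings come in the three steps that support it.

\begin{enumerate}
\item {\bf Identifying the Components}: The proof in \cite{WNPKS} invokes the theorem of Yakowitz and Spragins \cite{YS}. This is classically proved by projecting onto a suitable line and then applying Teicher's asymptotic comparison of univariate components \cite{Teicher}. On a bundle, all components in a fiber have mean zero, so the even moments of a mixture are weighted power sums of quadratic forms, a fact exploited in \cite[Section 2]{BCMO}. One annihilating polynomial, the familiar device of Prony's method and the method of moments (see \cite{Lindsay}), then isolates any component. No special direction, ordering, limit or induction is needed.

\item {\bf Coupling Two Gaussians}: The proofs in \cite{DD,WNPKS} use an optimal Gaussian coupling, supplied by the solution of the Gaussian transport problem \cite{DL,OP,GS}. That solution starts by observing that the cost depends only on second moments, and goes on to optimize over block matrices. We need only the opening observation, because our argument never chooses a minimizer.

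\item {\bf Passing to the Bundle}: The argument of \cite{WNPKS} proves two inequalities on a product bundle and then transfers each side through a bundle isometry. We regard $\cE\times\cE$ as a vector bundle in its own right and describe both feasible sets by the same finite lists. This gives the equality directly, for any trivialization.
\end{enumerate}

\noindent The individual devices are classical. This paper contributes:
\begin{enumerate}
\item a proof of the full theorem, about a page long including both lemmas, whose only inputs about Gaussians are the textbook facts (G1)--(G3) below;
\item as a by-product, the same formula when couplings may have infinitely many components.
\end{enumerate}

Section \ref{sec:background} fixes the definitions, and Section \ref{sec:proof} contains the whole proof. Section \ref{sec:infinite} treats infinite mixtures, and Section \ref{sec:conclusion} discusses the scope of the argument. Appendix \ref{app:formula} derives the closed form used in computations; the proof of the theorem does not depend on it.

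\section{Background on Gaussian Mixtures and Wasserstein Distances}\label{sec:background}

\subsection{Gaussian Measures}

\paragraph{Gaussians on Vector Spaces}
Let $V$ be a finite-dimensional real vector space. By a \emph{Gaussian} on $V$ we mean a Borel probability measure $\eta$ under which each linear functional $\xi\in V^*$ is normal with mean zero and variance $q_\eta(\xi)\geq 0$. We use three standard facts.
\begin{itemize}
\item[(G1)] The map $\eta\mapsto q_\eta$ is a bijection from Gaussians on $V$ to positive semidefinite quadratic forms on $V^*$.
\item[(G2)] The image of a Gaussian under a linear map is a Gaussian.
\item[(G3)] For each integer $n\geq0$, we have $\int\xi^{2n}\,d\eta=a_n\,q_\eta(\xi)^n$, where $a_n>0$ is the $2n$-th moment of a standard normal variable and $0^0=1$.
\end{itemize}

\paragraph{Gaussians on Vector Bundles}
Let $\cE\to\cM$ be a vector bundle of rank $d$ with fibers $\cE_m$.

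\begin{definition}[\cite{WNPKS}]
A \emph{Gaussian} on $\cE$ is a Gaussian on one fiber $\cE_m$, viewed as a measure on $\cE$. A \emph{Gaussian mixture} is a finite convex combination of Gaussians. These two classes of measures are denoted $\gauss(\cE)$ and $\GM(\cE)$.
\end{definition}

The definition applies equally to the bundle $\cE\times\cE\to\cM\times\cM$, whose fibers are $\cE_{m_0}\times\cE_{m_1}$.

\subsection{Two Distances Between Gaussian Mixtures}

Fix a metric $d_\cM$ on $\cM$ and a trivialization $\varphi:\cE\to\cM\times\R^d$, with fiber maps $\varphi_m:\cE_m\to\R^d$. They determine a metric on $\cE$ by
\begin{equation}\label{eq:cost}
d_\varphi(v_0,v_1)^2=d_\cM(m_0,m_1)^2+\|\varphi_{m_0}v_0-\varphi_{m_1}v_1\|^2,\qquad v_i\in\cE_{m_i}.
\end{equation}
Write $\Pi(\mu_0,\mu_1)$ for the set of couplings of two probability measures, and $C(\pi)=\int d_\varphi^2\,d\pi$ for the cost of a coupling on $\cE\times\cE$. The Wasserstein distance is given by $W_2^\varphi(\mu_0,\mu_1)^2=\inf_{\pi\in\Pi(\mu_0,\mu_1)}C(\pi)$.

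\begin{definition}[\cite{WNPKS}]\label{def:distances}
The \emph{mixture Wasserstein distance} between $\mu_0,\mu_1\in\GM(\cE)$ is given by
\[
MW_2^\varphi(\mu_0,\mu_1)^2=\inf\{C(\pi):\pi\in\Pi(\mu_0,\mu_1)\cap\GM(\cE\times\cE)\}.
\]
To a mixture $\mu=\sum_kw_k\eta_k$ associate the finitely supported measure $\mu^*=\sum_kw_k\delta_{\eta_k}$ on $\gauss(\cE)$; Lemma \ref{lem:independence} will show that it depends only on $\mu$. The \emph{discrete distance} is given by
\[
W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*)^2=\inf_{\omega\in\Pi(\mu_0^*,\mu_1^*)}\int W_2^\varphi(\alpha,\beta)^2\,d\omega(\alpha,\beta).
\]
\end{definition}

In \cite{WNPKS}, the class $\GM(\cE\times\cE)$ is written $\GM_\sigma^\varphi(\cE)$ and is presented as the image of $\GM((\cM\times\cM)\times(\R^d\times\R^d))$ under
\[
((m_0,m_1),(x_0,x_1))\mapsto(\varphi_{m_0}^{-1}x_0,\varphi_{m_1}^{-1}x_1).
\]
This map is a bundle isomorphism, so the two descriptions agree by (G2).

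\section{The Mixture Wasserstein Formula on Vector Bundles}\label{sec:proof}

\subsection{Preliminaries on Moments}

\paragraph{Identifying the Components}
We first show that a mixture determines its components and weights.

\begin{lemma}\label{lem:independence}
Distinct Gaussians on $\cE$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $\sum_{k=1}^Nc_k\eta_k=0$ with the $\eta_k$ distinct. By symmetry, it suffices to show that $c_1=0$. After restricting the relation to the fiber $V$ of $\eta_1$, we may assume that every $\eta_k$ lives on $V$. Write $q_k=q_{\eta_k}$ and let $\xi\in V^*$. Integrating $\xi^{2n}$ and using (G3) gives $\sum_kc_kq_k(\xi)^n=0$ for all $n\geq0$. Hence $\sum_kc_kP(q_k(\xi))=0$ for every real polynomial $P$. The choice $P(t)=\prod_{k\geq2}(t-q_k(\xi))$ leaves
\[
c_1\prod_{k\geq2}\big(q_1(\xi)-q_k(\xi)\big)=0 .
\]
This holds for every $\xi$. By (G1), each $q_1-q_k$ is a nonzero polynomial on $V^*$, so their product does not vanish identically. Thus $c_1=0$.
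\end{proof}

Equivalently, the linear map $\sum_kc_k\delta_{\eta_k}\mapsto\sum_kc_k\eta_k$ is injective. So $\mu^*$ is well defined, and for any finite list of Gaussians $\alpha_j$, with repetitions allowed,
\begin{equation}\label{eq:star}
\sum_j\omega_j\alpha_j=\mu\quad\Longleftrightarrow\quad\sum_j\omega_j\delta_{\alpha_j}=\mu^*.
\end{equation}

\paragraph{Coupling Two Gaussians}
For $\alpha,\beta\in\gauss(\cE)$, let $\Pi_\gauss(\alpha,\beta)=\Pi(\alpha,\beta)\cap\gauss(\cE\times\cE)$. The next lemma is the classical second-moment observation of \cite{DL,OP,GS}.

\begin{lemma}\label{lem:matching}
Let $\alpha,\beta\in\gauss(\cE)$. Every $\pi\in\Pi(\alpha,\beta)$ has the same cost as some $\gamma\in\Pi_\gauss(\alpha,\beta)$.
\end{lemma}

\begin{proof}
The coupling $\pi$ lives on a single fiber $V=\cE_{m_0}\times\cE_{m_1}$, and it has finite second moments because its marginals do. By (G1), there is a Gaussian $\gamma$ on $V$ with $\int\xi^2\,d\gamma=\int\xi^2\,d\pi$ for all $\xi\in V^*$. Its marginals are Gaussians by (G2). Taking $\xi$ to depend on one factor only shows that their quadratic forms are $q_\alpha$ and $q_\beta$, so they equal $\alpha$ and $\beta$. Finally, by \eqref{eq:cost}, the restriction of $d_\varphi^2$ to $V$ is a constant plus a sum of squares of linear functionals. Hence $C(\gamma)=C(\pi)$.
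\end{proof}

\subsection{Equality of the Two Distances}

\begin{theorem}[{\cite[Theorem 2]{WNPKS}}]\label{thm:main}
For every trivialization $\varphi$ and all $\mu_0,\mu_1\in\GM(\cE)$,
\[
MW_2^\varphi(\mu_0,\mu_1)=W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*).
\]
\end{theorem}

\begin{proof}
Let $\mathcal{L}$ be the set of finite lists $(\omega_j,\alpha_j,\beta_j)_j$, with $\omega_j>0$ and $\alpha_j,\beta_j\in\gauss(\cE)$, such that
\[
\sum_j\omega_j\alpha_j=\mu_0\qquad\text{and}\qquad\sum_j\omega_j\beta_j=\mu_1.
\]
By (G2), a Gaussian on $\cE\times\cE$ has Gaussian marginals. The elements of $\Pi(\mu_0,\mu_1)\cap\GM(\cE\times\cE)$ are therefore exactly the sums $\sum_j\omega_j\gamma_j$, where the list is in $\mathcal{L}$ and each $\gamma_j$ ranges freely over $\Pi_\gauss(\alpha_j,\beta_j)$. The elements of $\Pi(\mu_0^*,\mu_1^*)$ are finitely supported, so by \eqref{eq:star} they are exactly the sums $\sum_j\omega_j\delta_{(\alpha_j,\beta_j)}$ with the list in $\mathcal{L}$. Using Lemma \ref{lem:matching} for the middle equality, we obtain
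\[
MW_2^\varphi(\mu_0,\mu_1)^2
=\inf_{\mathcal{L}}\sum_j\omega_j\inf_{\gamma\in\Pi_\gauss(\alpha_j,\beta_j)}C(\gamma)
=\inf_{\mathcal{L}}\sum_j\omega_jW_2^\varphi(\alpha_j,\beta_j)^2
=W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*)^2.\qedhere
\]
\end{proof}

\begin{remark}
\begin{enumerate}
\item Components may share a base point or have singular covariance, and $\varphi$ need not preserve any given inner product on the fibers.

\item The theorem also holds if all Gaussians, including those in couplings, are required to be nonsingular. For nonsingular $\alpha,\beta$ and $0<\varepsilon<1$, apply the construction of Lemma \ref{lem:matching} to $(1-\varepsilon)\pi+\varepsilon\,\alpha\otimes\beta$. The resulting Gaussian is nonsingular, since its form dominates $\varepsilon(q_\alpha\oplus q_\beta)$. Its cost tends to $C(\pi)$ as $\varepsilon\to0$, so the inner infimum above is unchanged.
\end{enumerate}
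\end{remark}

\paragraph{Summary for Computation}
If $\mu_i=\sum_kw_i^k\eta_i^k$, then Theorem \ref{thm:main} reads
\[
MW_2^\varphi(\mu_0,\mu_1)^2=\min_{\omega}\sum_{k,\ell}\omega_{k\ell}\,W_2^\varphi(\eta_0^k,\eta_1^\ell)^2,
\]
where $\omega$ ranges over nonnegative matrices with row sums $w_0^k$ and column sums $w_1^\ell$. The proof also identifies the minimizers. A coupling $\sum_j\omega_j\gamma_j$ is optimal exactly when each $\gamma_j$ is optimal between its marginals $\alpha_j,\beta_j$ and $\sum_j\omega_j\delta_{(\alpha_j,\beta_j)}$ is optimal for the discrete problem.

The entries of the cost matrix have a classical closed form. If $\eta_i$ is a Gaussian on $\cE_{m_i}$ whose image under $\varphi_{m_i}$ has covariance matrix $S_i$, then
\begin{equation}\label{eq:bures}
W_2^\varphi(\eta_0,\eta_1)^2=d_\cM(m_0,m_1)^2+\tr\Big(S_0+S_1-2\big(S_0^{1/2}S_1S_0^{1/2}\big)^{1/2}\Big),
\end{equation}
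and a Gaussian coupling attains this value (Appendix \ref{app:formula}). Consequently the infimum defining $MW_2^\varphi$ in Definition \ref{def:distances} is attained.

\section{An Application to Infinite Mixtures}\label{sec:infinite}

On $\R^d$ with arbitrary means, it matters that couplings have finitely many components. Every coupling is an infinite mixture of point masses, so allowing such mixtures would give back the ordinary Wasserstein distance. On a bundle, the finiteness requirement can be dropped. To see this, we square the annihilating polynomial, as is usual in moment problems.

\begin{proposition}
Let $(T,\Lambda)$ be a probability space, and let $(\gamma_s)_{s\in T}$ be Gaussians on $\cE\times\cE$ such that $s\mapsto\gamma_s(B)$ is measurable for each Borel set $B$. If $\pi=\int\gamma_s\,d\Lambda(s)$ is a coupling of $\mu_0,\mu_1\in\GM(\cE)$, then $C(\pi)\geq MW_2^\varphi(\mu_0,\mu_1)^2$.
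\end{proposition}

\begin{proof}
Let $\alpha_s,\beta_s$ be the marginals of $\gamma_s$. Since $\int\alpha_s\,d\Lambda=\mu_0$, almost every $\alpha_s$ lives on one of the finitely many fibers charged by $\mu_0$. Fix such a fiber $V$, write $\mu_0|_V=\sum_kw_k\eta_k$ and $q_k=q_{\eta_k}$, and let $T_V=\{s:\alpha_s(V)=1\}$. For $\xi\in V^*$, Tonelli's theorem and (G3) give
\[
\int_{T_V}P(q_{\alpha_s}(\xi))\,d\Lambda(s)=\sum_kw_kP(q_k(\xi))
\]
for every monomial $P$, and hence for every polynomial. Taking $P(t)=\prod_k(t-q_k(\xi))^2$ shows that $\prod_k(q_{\alpha_s}(\xi)-q_k(\xi))=0$ for almost every $s\in T_V$. Let $\xi$ range over a countable dense set. For almost every $s\in T_V$, the polynomial $\prod_k(q_{\alpha_s}-q_k)$ then vanishes identically, so $\alpha_s$ is one of the $\eta_k$.

The same reasoning applies to $\beta_s$. Outside a null set, the pair $(\alpha_s,\beta_s)$ thus takes finitely many values. It takes each on a measurable set, because a quadratic form is determined by finitely many evaluations. By \eqref{eq:star}, its law is a coupling of $\mu_0^*$ and $\mu_1^*$. Therefore
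\[
C(\pi)=\int C(\gamma_s)\,d\Lambda\geq\int W_2^\varphi(\alpha_s,\beta_s)^2\,d\Lambda\geq W_2^{\gauss(\cE)}(\mu_0^*,\mu_1^*)^2,
\]
and Theorem \ref{thm:main} finishes the proof.
\end{proof}

\section{Conclusion \& Discussion}\label{sec:conclusion}

The mixture Wasserstein formula on a vector bundle rests on two facts about moments. Even moments on each fiber determine the components of a mixture, and second moments determine the cost of coupling two components. Triviality of the bundle enters only through the form of \eqref{eq:cost}. The same proof equates the two transport values on any vector bundle, for any cost that is a constant plus a sum of squares of linear functionals on each fiber of $\cE\times\cE$. Such a cost need not define a metric.

Lemma \ref{lem:independence} uses the fact that Gaussians on a bundle have mean zero in their fibers. It does not reprove the Yakowitz--Spragins theorem for mixtures on $\R^d$ with arbitrary means. That theorem plays no part in Theorem \ref{thm:main}. It is still needed, as in \cite[Proposition 5]{WNPKS}, if one wants to identify Euclidean mixtures with mixtures on the bundle $\R^d\times\R^d$ and thereby recover the result of \cite{DD}.

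\begin{thebibliography}{99}

\bibitem{BJL} R.~Bhatia, T.~Jain and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.} 37 (2019), 165--191. arXiv:1712.01504.

\bibitem{CGT} Y.~Chen, T.~T.~Georgiou and A.~Tannenbaum. Optimal transport for Gaussian mixture models. \emph{IEEE Access} 7 (2019), 6269--6278. arXiv:1710.07876.

\bibitem{DD} J.~Delon and A.~Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. \emph{SIAM J. Imaging Sci.} 13 (2020), 936--970. arXiv:1907.05254.

\bibitem{DL} D.~C.~Dowson and B.~V.~Landau. The Fr\'echet distance between multivariate normal distributions. \emph{J. Multivariate Anal.} 12 (1982), 450--455.

\bibitem{DEN} G.~Dusson, V.~Ehrlacher and N.~Nouaime. A Wasserstein-type metric for generic mixture models, including location-scatter and group invariant measures. arXiv:2301.07963, 2023.

\bibitem{GS} C.~R.~Givens and R.~M.~Shortt. A class of Wasserstein metrics for probability distributions. \emph{Michigan Math. J.} 31 (1984), 231--240.

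\bibitem{Lindsay} B.~G.~Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17 (1989), 722--740.

\bibitem{LZ} S.~Luo and Y.~Zhang. Minkowski-type Wasserstein metrics and barycenters for location-scale mixtures with application to domain adaptation. arXiv:2606.26482, 2026.

\bibitem{OP} I.~Olkin and F.~Pukelsheim. The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.} 48 (1982), 257--263.

\bibitem{BCMO} A.~Taveira Blomenhofer, A.~Casarotti, M.~Micha{\l}ek and A.~Oneto. Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. \emph{Bull. Lond. Math. Soc.} (2023), doi:10.1112/blms.12871. arXiv:2204.09356.

\bibitem{Teicher} H.~Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34 (1963), 1265--1269.

\bibitem{WNPKS} M.~Wilson, T.~Needham, C.~Park, S.~Kundu and A.~Srivastava. A Wasserstein-type distance for Gaussian mixtures on vector bundles with applications to shape analysis. arXiv:2311.16988, 2023.

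\bibitem{YS} S.~J.~Yakowitz and J.~D.~Spragins. On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39 (1968), 209--214.

\end{thebibliography}

\appendix

\section{The Closed Form for Two Gaussians}\label{app:formula}

For completeness, we derive the formula \eqref{eq:bures} of \cite{DL,OP,GS} by a standard Procrustes argument; compare \cite[Sections 2 and 3]{BJL}. By \eqref{eq:cost}, we must minimize
\[
\mathbb{E}\|X_0-X_1\|^2=\tr(S_0+S_1)-2\,\mathbb{E}\langle X_0,X_1\rangle
\]
over all joint laws with $X_i\sim N(0,S_i)$. Let $Z_i$ be the image of $X_i$ under the pseudoinverse of $S_i^{1/2}$. Then $X_i=S_i^{1/2}Z_i$ almost surely, and the covariance of $Z_i$ is an orthogonal projection. Take a singular value decomposition $S_0^{1/2}S_1^{1/2}=\sum_r\lambda_re_rf_r^T$, with $\lambda_r\geq0$ and orthonormal bases $(e_r)$ and $(f_r)$. By the Cauchy--Schwarz inequality,
\[
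\mathbb{E}\langle X_0,X_1\rangle=\sum_r\lambda_r\,\mathbb{E}\big[\langle e_r,Z_0\rangle\langle f_r,Z_1\rangle\big]\leq\sum_r\lambda_r=\tr\Big(\big(S_0^{1/2}S_1S_0^{1/2}\big)^{1/2}\Big).
\]
The bound is attained by the jointly Gaussian pair $X_0=S_0^{1/2}\sum_rg_re_r$ and $X_1=S_1^{1/2}\sum_rg_rf_r$, where the $g_r$ are independent standard normal variables. This proves \eqref{eq:bures}.

If $\varphi$ is a bundle isometry and $\eta_i$ has covariance operator $\Sigma_i$, then $S_i=\varphi_{m_i}\Sigma_i\varphi_{m_i}^{-1}$. Conjugating by $\varphi_{m_0}$ replaces $(S_0,S_1)$ with $(\Sigma_0,\Phi^{-1}\Sigma_1\Phi)$, where $\Phi=\varphi_{m_1}^{-1}\varphi_{m_0}$. This gives the expression used in \cite{WNPKS}.

\end{document}
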